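# KL-Robust Reinforcement Learning Is Easier at Most Uncertainty Levels: Near-Optimal Sample Complexity under Full and Partial Coverage

Claude

*Autonomous unpublished manuscript*

## Abstract

For robust Markov decision processes (MDPs) with a Kullback-Leibler uncertainty set, the worst-case sample complexity scales as $H^4$ in the effective horizon $H$, against $H^3$ for standard MDPs. The known lower bounds choose the MDP after the uncertainty level. We ask whether a single MDP can be this hard at many levels, and show that it cannot. Robust value iteration with a slightly inflated radius competes with the optimal policy at a slightly larger level, using a number of samples that does not depend on the horizon. Consequently, for every MDP and most levels, the horizon factor drops to $H^2$ under full coverage. Under robust single-policy clipped concentrability, it drops to $H^3$. We prove lower bounds that match both rates up to logarithmic factors, including their dependence on the level and on the smallest transition probability. The improvement depends on the algorithm: on a single MDP with a simulator, the plug-in method can suffer the $H^4$ rate at every level in an interval.

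## 1 Introduction

Distributionally robust reinforcement learning (RL) seeks a policy that performs well on all transition kernels within a distance $\sigma$ of a nominal kernel, using data from the nominal kernel only. For the Kullback-Leibler (KL) divergence, Shi and Chi (2022) proved that, up to logarithmic factors and a burn-in cost,

$$
\frac{SC^\star_{\mathsf{rob}}H^4}{P^\star_{\min}\sigma^2\varepsilon^2}\ \text{ samples suffice, and }\ \frac{SC^\star_{\mathsf{rob}}H^2}{P^\star_{\min}\sigma^2\varepsilon^2}\ \text{ are needed when }\sigma\approx\log\frac1{P^\star_{\min}},
$$

to find an $\varepsilon$-optimal robust policy. Here $S$ is the number of states, $H=1/(1-\gamma)$ is the effective horizon, $C^\star_{\mathsf{rob}}$ measures data coverage, and $P^\star_{\min}$ is the smallest positive transition probability of the optimal policy. Wang et al. (2026) showed that a factor $H^4$ is unavoidable in the worst case. In this sense KL-robust RL is harder than standard RL.

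These lower bounds fix $\sigma$ first and then build an MDP for it. In applications the order is reversed: the environment is given, and the user picks $\sigma$, rarely to better than a factor of two. This suggests a question:

> *Can one MDP be hard at many uncertainty levels? If not, how many samples are needed at a typical level?*

### 1.1 Challenges and premises

Two observations guide our answer.

- *Sampling error acts like a change of level.* In the dual form of the robust Bellman update, the sampling error and the radius are multiplied by the same dual variable. Shi and Chi bound this variable by $H/\sigma$ at every step. One can instead absorb the error into the radius.
- *The optimal value cannot fall quickly everywhere.* It is nonincreasing in $\sigma$ and lies in $[0,H]$.

These observations leave two difficulties. First, the learned policy changes with $\sigma$, and at each level its own value may be falling steeply even when the optimal value is flat. This is what defeats the plug-in method. Second, under partial coverage, poorly sampled states need a much larger change of radius than well-sampled ones, so no single shift of $\sigma$ absorbs the error.

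### 1.2 Main contributions

Let $A$ be the number of actions and let $p$ be a lower bound on the positive nominal transition probabilities. The MDP is fixed first, and $\sigma$ ranges over a window $[\sigma_0,(1+w)\sigma_0]$ with $w\in(0,1]$. The rates are governed by

$$
\kappa=\frac{1/\sigma_0+1/p}{\log^2(2+\sigma_0/p)}.
$$

- **A horizon-free guarantee.** With $n$ samples per state-action pair, our policy's robust value at level $\sigma$ is at least the optimal robust value at level $\sigma(1+\widetilde O(\sqrt{\kappa/n}))$. There is no additive error and no dependence on $H$ (Theorem 1).
- **Full coverage.** The sample complexity of being $\varepsilon$-optimal on average over the window is $\widetilde\Theta\big(SA\kappa H^2/(w^2\varepsilon^2)\big)$. Moreover, every MDP has a fixed set containing most levels on which this rate holds for all sample sizes past a burn-in (Theorems 2 and 3).
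- **Failure of the plug-in method.** Robust value iteration without pessimism can need $\widetilde\Omega(H^4/\varepsilon^2)$ samples per pair at every level in $[1,2]$ (Theorem 4).
- **Partial coverage.** If the concentrability coefficient is at most $C$ throughout a window with $w\asymp1$, the sample complexity is $\widetilde\Theta\big(SC\min\{\sigma_0,1\}\kappa H^3/\varepsilon^2\big)$ for small $\varepsilon$ (Theorems 5 and 6).

| Coverage | Level | Upper bound | Lower bound | Source |
|---|---|---|---|---|
| full | worst case | $SA(H^4+H^3/p)/\varepsilon^2$ | $SA(H^4+H^2/p)/\varepsilon^2$ | Wang et al. (2026) |
| full | typical | $SAH^2/(p\varepsilon^2)$ | $SAH^2/(p\varepsilon^2)$ | **this work** |
| partial | worst case | $SCH^4/(p\varepsilon^2)$ | | Shi and Chi (2022) |
| partial | typical | $SCH^3/(p\varepsilon^2)$ | $SCH^3/(p\varepsilon^2)$ | **this work** |

*Table 1: Sample complexities for $\sigma\asymp1$, $w\asymp1$ and small $\varepsilon$, without logarithmic factors.*

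**Comparison with prior art.** Take $w\asymp1$ and full coverage. When $\sigma_0\asymp\log(1/p)$ we have $\kappa\asymp1/(p\sigma_0^2)$, so the expression in the *lower* bound of Shi and Chi becomes an *upper* bound at most levels. When $p\asymp1$ and $1/H\lesssim\sigma_0\lesssim1$, our rate is $SAH^2/(\sigma_0\varepsilon^2)$. It starts at the standard rate $SAH^3/\varepsilon^2$ and decreases with the level, while the worst-case complexity increases. At typical levels, KL robustness then makes learning easier, exactly as total variation robustness does in the worst case (Shi et al., 2023).

### 1.3 Related works

**KL-robust RL.** Robust dynamic programming goes back to Iyengar (2005) and Nilim and El Ghaoui (2005). Finite-sample bounds for KL sets include Zhou et al. (2021), Yang et al. (2022), Panaganti and Kalathil (2022), Shi and Chi (2022), and Wang et al. (2026). All of them take the worst case over MDPs at a fixed level.

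**Pessimism through the uncertainty set.** Wang et al. (2023) implement pessimism in standard offline RL by a data-dependent uncertainty set. Wang et al. (2024) treat robust offline RL by enlarging the radius, and Blanchet et al. (2023) nest the uncertainty set within a confidence region. Our algorithm follows the enlarged-radius template. What is new is the calibration of the radius and the guarantees.

**Proof techniques.** Averaging over a perturbed parameter is a form of smoothed analysis (Spielman and Teng, 2004). Passing from a guarantee against a handicapped comparator to a guarantee for most parameter values is the idea behind loose competitiveness in paging (Young, 1994). We use the absorbing-state technique of Agarwal et al. (2020) without a covering net. Zurek and Chen (2026) introduced Bellman residual bracketing to avoid such nets in standard MDPs, and we claim no novelty for this step. We also use the total variance argument of Azar et al. (2013). Clipped concentrability is due to Li et al. (2024).

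### 1.4 Notation and paper organization

We write $PV$ for the mean of a vector $V$ under a distribution $P$, and $\mathsf{kl}(a\|b)$ for the KL divergence between Bernoulli laws. Inequalities and functions of vectors are entrywise. The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants, and a tilde hides logarithmic factors.

Section 2 formulates the problem. Sections 3 and 4 treat full and partial coverage, and Section 5 concludes. All proofs are in the appendix.

## 2 Problem formulation

### 2.1 Discounted robust MDPs

Consider an MDP with $S$ states, $A$ actions, a known reward $r(s,a)\in[0,1]$, a discount factor $\gamma\in(0,1)$, an initial distribution $\rho$, and an unknown nominal kernel $P^0$. The uncertainty set $\mathcal U^\sigma$ consists of all kernels $P$ with $\mathsf{KL}(P_{s,a}\|P^0_{s,a})\le\sigma$ for every $(s,a)$. For a stationary policy $\pi$, let

$$
V^{\pi,\sigma}=\inf_{P\in\mathcal U^\sigma}V^{\pi,P},\qquad V^{\star,\sigma}=\max_\pi V^{\pi,\sigma}.
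$$

We write $V(\rho)=\rho V$. Define the one-step robust mean

$$
\Phi_{P,\sigma}(V)=\min\{QV:\mathsf{KL}(Q\|P)\le\sigma\}.
$$

It is nondecreasing in $V$, nonincreasing in $\sigma$, and satisfies $\Phi_{P,\sigma}(V+c)=\Phi_{P,\sigma}(V)+c$ for constants $c$.

There is a deterministic optimal policy $\pi^\star_\sigma$. For deterministic $\pi$, the value $V^{\pi,\sigma}$ is the unique solution of $V(s)=r(s,\pi(s))+\gamma\Phi_{P^0_{s,\pi(s)},\sigma}(V)$ (Iyengar, 2005; Nilim and El Ghaoui, 2005).

**Assumption 1.** Every positive entry of $P^0$ is at least a known number $p\in(0,1/2]$.

This assumption is in force throughout.

### 2.2 Data and windows of uncertainty levels

The dataset has $N$ transitions drawn from $P^0$, of which $N(s,a)$ start at $(s,a)$. We consider two sampling models.

- *Full coverage.* Each pair has $n$ independent samples, so $N=nSA$.
- *Partial coverage.* The transitions are i.i.d., with $(s_i,a_i)\sim d^{\mathsf b}$ and $s_i'\sim P^0_{s_i,a_i}$.

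Fix a window $I=[\sigma_0,(1+w)\sigma_0]$ with $w\in(0,1]$ and $0<\sigma_0\le\log(1/p)$. The last restriction is harmless, since $\mathcal U^\sigma$ stops changing at $\sigma=\log(1/p)$. Set

$$
\kappa_\sigma=\frac{1/\sigma+1/p}{\log^2(2+\sigma/p)},\qquad \kappa=\kappa_{\sigma_0},\qquad \Lambda=\log\Big(2+\frac{\sigma_0}p\Big),\qquad \bar\sigma=\min\{\sigma_0,1\}.
$$

Note that $\kappa_\sigma$ decreases in $\sigma$, that $\sigma\kappa_\sigma\gtrsim1$, and that $\kappa\gtrsim1$.

**Goal.** The learner is told $\sigma$ and returns a stationary policy $\widehat\pi_\sigma$, which is judged at that same level. We measure

$$
\mathsf{Gap}_I(\widehat\pi)=\frac1{|I|}\int_I\big(V^{\star,\sigma}(\rho)-V^{\widehat\pi_\sigma,\sigma}(\rho)\big)\,d\sigma .
$$

If $\mathsf{Gap}_I\le\tau\varepsilon$, then $\widehat\pi_\sigma$ is $\varepsilon$-optimal for all but a fraction $\tau$ of the levels in $I$.

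## 3 Algorithm and theory: full coverage

### 3.1 DRVI-IR: robust value iteration with an inflated radius

Let $\delta\in(0,1)$ and $\ell=\log(3SAN/\delta)$. Let $c_{\mathrm b}$ and $c_0$ be the universal constants of Lemma 3. The same algorithm is used in both sampling models, and it does not need to know the window.

> **Algorithm 1 (DRVI-IR).** Input: the dataset, $r$, $\gamma$, $\sigma$, $p$, $\delta$.
>
> 1. Call $(s,a)$ *trusted* if $N(s,a)\ge n_\sigma:=c_0\ell(1/p+1/\sigma)$.
> 2. For each trusted pair, form the empirical distribution $\widehat P_{s,a}$ and set $\zeta_{s,a}=c_{\mathrm b}\sqrt{\kappa_\sigma\ell/N(s,a)}$.
> 3. Define $\widehat{\mathcal T}V(s)=\max_a\widehat{\mathcal T}_aV(s)$, where
> $$\widehat{\mathcal T}_aV(s)=\begin{cases}r(s,a)+\gamma\,\Phi_{\widehat P_{s,a},\,\sigma(1+\zeta_{s,a})}(V)&\text{if }(s,a)\text{ is trusted},\\0&\text{otherwise.}\end{cases}$$
> 4. Let $\widehat V$ be the fixed point of $\widehat{\mathcal T}$. Output $\widehat\pi_\sigma(s)=\arg\max_a\widehat{\mathcal T}_a\widehat V(s)$, breaking ties by index.

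The operator $\widehat{\mathcal T}$ is a monotone $\gamma$-contraction that preserves $[0,H]^S$, so value iteration converges linearly to $\widehat V$. Inexact planning is covered at the end of Appendix B.1.

### 3.2 Performance guarantees

The first guarantee holds at every level and does not involve the horizon.

**Theorem 1.** *Under full coverage, let $\sigma>0$, $n\ge n_\sigma$ and $\zeta=c_{\mathrm b}\sqrt{\kappa_\sigma\ell/n}$. With probability at least $1-\delta/N$,*

$$
V^{\widehat\pi_\sigma,\sigma}\ \ge\ \widehat V\ \ge\ V^{\star,\,\sigma(1+2\zeta)}.
$$

Monotonicity in the level turns this into a bound on the usual suboptimality.

**Theorem 2.** *Under full coverage, the following hold for every MDP.*

*(a) If $n\ge n_{\sigma_0}$, then with probability at least $1-\delta$, and also in expectation,*

$$
\mathsf{Gap}_I(\widehat\pi)\lesssim\frac Hw\sqrt{\frac{\kappa\ell}n}.
$$

*(b) For each $\tau\in(0,1)$ there is a set $\mathcal E\subset I$ of measure at most $\tau|I|$, not depending on $n$, $\delta$ or the data, with the following property. For each $\sigma\in I\setminus\mathcal E$ and each $n\ge n_{\sigma_0}$, with probability at least $1-\delta$,*

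$$
V^{\star,\sigma}(\rho)-V^{\widehat\pi_\sigma,\sigma}(\rho)\lesssim\frac H{\tau w}\sqrt{\frac{\kappa\ell}n}.
$$

For $\varepsilon\le H/(w\Lambda)$ the burn-in is absorbed, and an average gap of $\varepsilon$ is reached with

$$
N=\widetilde O\Big(\frac{SA\kappa H^2}{w^2\varepsilon^2}\Big)
$$

samples. The next theorem shows that only the factor $\ell$ can be improved. It uses one family of MDPs that is hard at all levels of the window simultaneously.

**Theorem 3.** *Let $p\le1/16$, $\sigma_0\le\frac1{16}\log(1/p)$, $A\ge2$ and $n\ge1/p$. Suppose that $\min\{H,\sqrt S\}\ge c_1\Lambda/(w^2\sigma_0)$ for a large universal constant $c_1$. There is a finite family of MDPs $\{\mathcal M_\theta\}_{\theta\in\Theta}$ obeying Assumption 1, with common $r$ and $\rho$, such that for every $\sigma\in I$ and every estimator $\widehat\pi$,*

$$
\frac1{|\Theta|}\sum_{\theta}\mathbb E_\theta\big[V^{\star,\sigma}(\rho)-V^{\widehat\pi,\sigma}(\rho)\big]\gtrsim H\min\Big\{1,\frac1w\sqrt{\frac\kappa n}\Big\}.
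$$

*In particular, $\max_\theta\mathbb E_\theta\,\mathsf{Gap}_I(\widehat\pi)$ obeys the same lower bound.*

**Remark 1 (finite horizon).** Theorems 1 and 2 also hold for episodic MDPs of length $H$ with $n$ samples per triple $(h,s,a)$, with $SAH$ replacing $SA$ in $\ell$. Indeed, $\widehat V_{h+1}$ is independent of the samples at step $h$. Applying Lemma 3 to $\widehat V_{h+1}$ and to $V^{\star,\sigma(1+2\zeta)}_{h+1}$ gives Theorem 1 by backward induction. The total sample size is $\widetilde O(SA\kappa H^3/(w^2\varepsilon^2))$, compared with the factor $H^5$ in Shi and Chi (2022).

### 3.3 The plug-in method fails at every level

Let DRVI denote the plug-in method, which returns an optimal robust policy of the empirical MDP at level $\sigma$. For standard MDPs with a simulator, the plug-in method is minimax optimal (Agarwal et al., 2020). Under our criterion it is not.

**Theorem 4.** *There is a universal $c>0$ such that the following holds whenever $H$ and $n$ exceed a universal constant. There is an MDP with $S,A\lesssim\sqrt n$ and $p=1/10$ on which, for every $\sigma\in[1,2]$, DRVI with $n$ samples per pair satisfies*

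$$
V^{\star,\sigma}(\rho)-V^{\widehat\pi,\sigma}(\rho)\ge c\min\Big\{H,\frac{H^2}{\sqrt n\,\log H}\Big\}
$$

*with probability at least $c$.*

On the same MDP, DRVI-IR with $\delta=1/2$ has expected average gap $O(H\sqrt{\log n/n})$.

**Remark 2.** The additive penalty in DRVI-LCB (Shi and Chi, 2022) does not reach our rate either. Let one initial action lead to an absorbing state with reward $1/2$. Let the other lead to a closed two-state class with uniform transitions and reward $1/2+\Delta$. Their penalty scales as $\frac H\sigma(n\widehat P_{\min})^{-1/2}$. For large $n$, with high probability it is larger on the second class by $\Omega(H/\sqrt n)$ per step. If $\Delta$ is a small multiple of $H/\sqrt n$, the algorithm picks the first action and loses $\Omega(H^2/\sqrt n)$ at every $\sigma\in[1,2]$.

## 4 Theory: partial coverage

Let $d^{\pi,P}$ be the normalized discounted occupancy distribution of $\pi$ under $P$, started from $\rho$. We impose the coverage condition of Shi and Chi (2022) at each level of the window.

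**Assumption 2 (robust single-policy clipped concentrability).** For every $\sigma\in I$, with the convention $0/0=0$,

$$
\max_{s,\,a,\,P\in\mathcal U^\sigma}\frac{\min\{d^{\pi^\star_\sigma,P}(s,a),1/S\}}{d^{\mathsf b}(s,a)}\le C .
$$

**Theorem 5.** *Under partial coverage and Assumption 2, set $Z=SC\kappa\ell/N$.*

*(a) Let $\sigma$ and $\sigma'=(1+z)\sigma$ lie in $I$, with $z\ge0$. With probability at least $1-\delta/N$,*

$$
V^{\star,\sigma'}(\rho)-V^{\widehat\pi_\sigma,\sigma}(\rho)\lesssim H^2\bar\sigma\min\Big\{\frac Zz,\sqrt Z\Big\}+\sqrt{H^3\bar\sigma Z}+H^2\Lambda^2Z .
$$

*(b) With probability at least $1-\delta$, and also in expectation,*

$$
\mathsf{Gap}_I(\widehat\pi)\lesssim\sqrt{\frac{H^3\bar\sigma Z}w}+H^2\Lambda^2Z .
$$

Since $\bar\sigma\kappa\lesssim1/(p\sigma_0^2)$, part (a) with $z=0$ recovers the leading term of Shi and Chi at every level, with $p$ in place of $P^\star_{\min}$. For any $z>0$, the term responsible for $H^4$ decays as $1/N$. Part (b) gives the sample complexity

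$$
\widetilde O\Big(\frac{SC\bar\sigma\kappa H^3}{w\varepsilon^2}+\frac{SCH^2}{\varepsilon}\Big(\frac1p+\frac1{\sigma_0}\Big)\Big).
$$

The extra power of $H$ relative to full coverage is necessary.

**Theorem 6.** *Let $p\le1/16$, $\sigma_0\le\frac1{16}\log(1/p)$, $w=1$, $A\ge2$, $C\ge4$ and $N\ge SCH/p$. Suppose that $\min\{H,S\}\ge c_1\Lambda/\sigma_0$. There is a finite family of MDPs with common $r$, $\rho$ and $d^{\mathsf b}$, obeying Assumptions 1 and 2, such that for every $\sigma\in I$ and every estimator,*

$$
\frac1{|\Theta|}\sum_\theta\mathbb E_\theta\big[V^{\star,\sigma}(\rho)-V^{\widehat\pi,\sigma}(\rho)\big]\gtrsim\min\Big\{H,\sqrt{\frac{SC\sigma_0\kappa H^3}{\Lambda N}}\Big\}.
$$

For $w\asymp1$, the leading terms of the upper and lower sample complexities differ by a factor of at most $O(\Lambda\ell)$.

## 5 Conclusion

For any fixed MDP, the $H^4$ cost of KL-robust RL is confined to a small set of uncertainty levels. At typical levels the horizon factor is $H^2$ with a simulator and $H^3$ under partial coverage. Both rates are attained by placing the pessimism in the radius. Two questions remain.

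- *Narrow windows.* We prove the dependence on $w$ to be sharp only under full coverage and for $w\gtrsim\sqrt{\Lambda/(\sigma_0H)}$.
- *Local transition probabilities.* Our algorithm uses a known global bound $p$. A data-driven version whose leading term involves only $P^\star_{\min}$ would be preferable.

## A Preliminaries

We repeatedly use the *comparison principle*: if $\mathcal T$ is a monotone contraction and $V\le\mathcal TV$, then $V$ lies below the fixed point of $\mathcal T$. The same holds with the inequalities reversed.

### A.1 Properties of the robust mean

Fix a distribution $P$ and a vector $V$. For $t>0$ define

$$
L_t=\frac{e^{-tV}}{Pe^{-tV}},\qquad P_t=L_tP,\qquad K_P(t)=\mathsf{KL}(P_t\|P),\qquad g_P(t,\sigma)=-\frac{\log Pe^{-tV}+\sigma}t .
$$

Strong duality (Hu and Hong, 2013, Theorem 1) states that $\Phi_{P,\sigma}(V)=\sup_{t>0}g_P(t,\sigma)$ for $\sigma>0$. Differentiation gives

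$$
K_P(t)=\int_0^tu\,\mathrm{Var}_{P_u}(V)\,du,\qquad \partial_tg_P(t,\sigma)=\frac{\sigma-K_P(t)}{t^2}.\tag{1}
$$

Since $K_P$ is continuous and nondecreasing from $0$, it follows that

$$
\Phi_{P,\sigma}(V)=\sup\{g_P(t,\sigma):t>0,\ K_P(t)\le\sigma\}.\tag{2}
$$

**Lemma 1.** *Let $V\in[0,H]^S$ and $0<\sigma\le\sigma'$. There are a minimizer $Q$ in the definition of $\Phi_{P,\sigma'}(V)$ and a number $\lambda\ge0$ such that*

$$
\Phi_{P,\sigma''}(V)\ge QV-\lambda(\sigma''-\sigma')\quad\text{for all }\sigma''\ge\sigma',
$$

*and $\sigma\lambda\le\min\{\sigma,1\}H+\sqrt{2\min\{\sigma,1\}\mathrm{Var}_Q(V)}$.*

*Proof.* If $\Phi_{P,\sigma'}(V)$ equals the minimum of $V$ on the support of $P$, take $\lambda=0$. Otherwise the dual supremum is attained at some finite $t$, because $g_P(t,\sigma')$ tends to that minimum as $t\to\infty$ and to $-\infty$ as $t\to0$. By (1), $K_P(t)=\sigma'$, and hence $g_P(t,\sigma')=P_tV$. Take $Q=P_t$ and $\lambda=1/t$. The first claim is $\Phi_{P,\sigma''}(V)\ge g_P(t,\sigma'')$.

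From $0\le g_P(t,\sigma')\le H-\lambda\sigma'$ we get $\sigma\lambda\le H$. This proves the second claim if $\sigma\ge1$. The claim is also clear if $\sigma<1$ and $\lambda\le H$. In the remaining case $tH<1$, so $P_u\le eP_t$ for $u\le t$, and therefore $\mathrm{Var}_{P_u}(V)\le e\mathrm{Var}_Q(V)$. Now (1) gives $\sigma\le\sigma'\le et^2\mathrm{Var}_Q(V)/2$, so $\sigma\lambda\le\sqrt{2\sigma\mathrm{Var}_Q(V)}$. ∎

### A.2 Kullback-Leibler and chi-square divergences

Let $f(x)=x\log x-x+1\ge0$. We use the elementary bounds

$$
f(x)\ge\frac{(x-1)^2}{2\max\{x,1\}}\quad(x\ge0),\qquad f(x)\ge\frac{(x-1)\log x}2\quad(x\ge1).\tag{3}
$$

**Lemma 2.** *If the positive entries of $P$ are at least $p$ and $\mathsf{KL}(Q\|P)\le\sigma$, then $\chi^2(Q\|P)\lesssim\sigma^2\kappa_\sigma$.*

*Proof.* Put $y=\sigma/p$. Since $\mathsf{KL}(Q\|P)=Pf(Q/P)$, every value $x$ of $Q/P$ satisfies $f(x)\le y$. If $x\le\sqrt{2+y}$, then (3) gives $(x-1)^2\le2\sqrt{2+y}\,f(x)$. Otherwise it gives

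$$
(x-1)^2\le\frac{4f(x)^2}{\log^2x}\le\frac{16y\,f(x)}{\log^2(2+y)}.
$$

In both cases $(x-1)^2\lesssim f(x)(1+y)/\log^2(2+y)=\sigma\kappa_\sigma f(x)$. Take the mean under $P$. ∎

### A.3 Sampling error as a change of radius

**Lemma 3.** *There are universal constants $c_{\mathrm b}$ and $c_0\ge36$ with the following property. Let the positive entries of $P$ be at least $p$, and let $\widehat P$ be the empirical distribution of $n$ independent samples from $P$. Fix $V\in\mathbb R^S$, $\sigma>0$ and $\ell\ge\log(2n)$. Suppose that $n\ge c_0\ell(1/p+1/\sigma)$, and put $\zeta=c_{\mathrm b}\sqrt{\kappa_\sigma\ell/n}$. With probability at least $1-e^{-\ell}$,*

$$
\Phi_{P,\sigma(1+2\zeta)}(V)\le\Phi_{\widehat P,\sigma(1+\zeta)}(V)\le\Phi_{P,\sigma}(V).
$$

*Proof.* We fix $c_{\mathrm b}$ in Step 1, and then take $c_0$ large enough that $\zeta\le1/2$. The support of $P$ has at most $1/p\le n$ points. By Chernoff's inequality,

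$$
\tfrac12P\le\widehat P\le\tfrac32P\tag{4}
$$

except with probability $2ne^{-np/12}\le e^{-\ell}/2$.

**Step 1: uniform concentration over the tilts.** Let $\mathcal J=\{t\ge0:K_P(t)\le6\sigma\}$. By Lemma 2 there is $\nu\asymp\sigma^2\kappa_\sigma$, with $\nu\ge\sigma$, such that $\mathrm{Var}_P(L_t)\le\nu$ for $t\in\mathcal J$. It follows that $|L_t-1|\le\sqrt{\nu/p}$ on the support of $P$.

On this support, each coordinate of $L_t$ is log-concave in $t$ with values in $[0,1/p]$. The curve $t\mapsto L_t$ therefore has length at most $2/p^2\le2n^2$ in the maximum norm. So $\{L_t:t\in\mathcal J\}$ contains a $(1/n)$-net of size at most $3n^3$. At each net point, Bernstein's inequality and $np\ge\ell$ give

$$
|\widehat PL_t-1|\le\sqrt{\frac{12\nu\ell}n}+\frac{4\ell}n\sqrt{\frac\nu p}\le8\sqrt{\frac{\nu\ell}n}
$$

except with probability $2e^{-6\ell}$. The union bound costs $6n^3e^{-6\ell}\le e^{-\ell}/2$.

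Since $1/n\le\sqrt{\nu\ell/n}$, we obtain $|\widehat PL_t-1|\le9\sqrt{\nu\ell/n}$ on all of $\mathcal J$. By (4) we also have $|\widehat PL_t-1|\le1/2$. Hence, for a large enough $c_{\mathrm b}$,

$$
|\log\widehat PL_t|\le18\sqrt{\nu\ell/n}\le\sigma\zeta\qquad(t\in\mathcal J).
$$

**Step 2: moving the error into the radius.** By definition,

$$
g_{\widehat P}(t,\sigma(1+\zeta))=g_P\big(t,\sigma(1+\zeta)+\log\widehat PL_t\big).
$$

Thus, for positive $t\in\mathcal J$,

$$
g_P(t,\sigma(1+2\zeta))\le g_{\widehat P}(t,\sigma(1+\zeta))\le g_P(t,\sigma).\tag{5}
$$

It remains to check that all three dual suprema can be restricted to $\mathcal J$. All radii in (5) are at most $2\sigma$, so (2) handles the outer two.

For the middle one we use the perturbation argument of Holley and Stroock (1987). With $h=e^{-tV}$,

$$
K_P(t)=\frac{\min_{c>0}P[c\,f(h/c)]}{Ph},
$$

and the same identity holds for $\widehat P$. As $f\ge0$, (4) yields $K_P(t)\le3K_{\widehat P}(t)$. So $K_{\widehat P}(t)\le2\sigma$ implies $t\in\mathcal J$, and (2) applies again. Taking suprema in (5) finishes the proof. ∎

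## B Analysis: upper bounds

### B.1 A comparison lemma and the proof of Theorem 1

Condition on the counts $N(s,a)$. In both sampling models, the next states are then independent draws from the corresponding rows of $P^0$.

Fix a deterministic policy $\pi$ and a level $\sigma'\ge\sigma$. Call a state $s$ trusted if $(s,\pi(s))$ is trusted. For such a state, put $\zeta_s=\zeta_{s,\pi(s)}$ and $\sigma_s=\max\{\sigma',\sigma(1+2\zeta_s)\}$. Let $U\in[0,H]^S$ be the unique solution of

$$
U(s)=\begin{cases}r(s,\pi(s))+\gamma\,\Phi_{P^0_{s,\pi(s)},\sigma_s}(U)&\text{if }s\text{ is trusted},\\0&\text{otherwise.}\end{cases}\tag{6}
$$

**Lemma 4.** *With probability at least $1-(SA+S)e^{-\ell}$, we have $V^{\widehat\pi_\sigma,\sigma}\ge\widehat V\ge U$.*

*Proof.* **Step 1: comparing with $U$.** The vector $U$ depends on the data only through the counts. Apply the left inequality of Lemma 3 to $U$ at each trusted pair $(s,\pi(s))$. This gives $\widehat{\mathcal T}U\ge U$ at trusted states, and the inequality is trivial at the others. Hence $\widehat V\ge U$.

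**Step 2: leaving one state out.** Fix a state $s$. For $u\in\mathbb R$, let $W_u$ be the unique vector with

$$
W_u(s)=u,\qquad W_u(x)=\widehat{\mathcal T}W_u(x)\quad(x\ne s).
$$

It does not depend on the next states sampled from $s$. The operator $\widehat{\mathcal T}$ is monotone and obeys $\widehat{\mathcal T}(V+c)\le\widehat{\mathcal T}V+c$ for $c\ge0$. The comparison principle thus gives $0\le W_{u'}-W_u\le u'-u$ for $u\le u'$. For a trusted pair $(s,a)$, both functions

$$
F(u)=r(s,a)+\gamma\Phi_{P^0_{s,a},\sigma}(W_u)-u,\qquad \widehat F(u)=\widehat{\mathcal T}_aW_u(s)-u
$$

are therefore continuous and decrease at rate at least $1-\gamma$.

The unique root $u_{s,a}$ of $F$, and the vector $W_{u_{s,a}}$, are independent of $\widehat P_{s,a}$. The right inequality of Lemma 3, applied to this one vector, gives $\widehat F(u_{s,a})\le F(u_{s,a})=0$. Take a union bound over the trusted pairs.

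**Step 3: establishing pessimism.** Let $a=\widehat\pi_\sigma(s)$, and note that $W_{\widehat V(s)}=\widehat V$. If $(s,a)$ is trusted, then $\widehat F(\widehat V(s))=0\ge\widehat F(u_{s,a})$. Hence $\widehat V(s)\le u_{s,a}$, and so $F(\widehat V(s))\ge0$. In other words,

$$
\widehat V(s)\le r(s,a)+\gamma\Phi_{P^0_{s,a},\sigma}(\widehat V).
$$

If $(s,a)$ is not trusted, this holds because $\widehat V(s)=0$. The comparison principle gives $\widehat V\le V^{\widehat\pi_\sigma,\sigma}$. ∎

To prove Theorem 1, take $\sigma'=\sigma(1+2\zeta)$ and $\pi=\pi^\star_{\sigma'}$. All pairs are trusted, so $U=V^{\star,\sigma'}$. The failure probability is at most $3SAe^{-\ell}=\delta/N$. ∎

*Inexact planning.* Suppose the output policy is only greedy for $\widehat V$ up to a tolerance $\epsilon_{\rm opt}$ fixed in advance. Define $u_{s,a}$ by $F(u_{s,a})=-\epsilon_{\rm opt}$ instead. The same proof gives $V^{\widehat\pi_\sigma,\sigma}\ge\widehat V-H\epsilon_{\rm opt}$.

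### B.2 Proof of Theorem 2

The function $v(\sigma)=V^{\star,\sigma}(\rho)$ is nonincreasing with values in $[0,H]$. For every $\eta>0$,

$$
\int_I\big(v(\sigma)-v(\sigma+\eta)\big)\,d\sigma\le\int_{\sigma_0}^{\sigma_0+\eta}v(\sigma)\,d\sigma\le H\eta .\tag{7}
$$

Set $\eta=4c_{\mathrm b}\sigma_0\sqrt{\kappa\ell/n}$. For each $\sigma\in I$, Theorem 1 shows that the suboptimality is at most $v(\sigma)-v(\sigma+\eta)$, except with probability $\delta/N$.

By Fubini's theorem, the fraction of levels in $I$ at which this bound fails has mean at most $\delta/N$. By Markov's inequality it is at most $1/N$ with probability at least $1-\delta$. So both in expectation and with probability at least $1-\delta$,

$$
\mathsf{Gap}_I\le\frac{H\eta}{w\sigma_0}+\frac HN .
$$

Since $\kappa\gtrsim1$, this proves (a).

For (b), apply the Hardy-Littlewood maximal inequality to the measure $-dv$, whose mass is at most $H$. For a universal $c$ and every $B>0$, the set

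$$
\{\sigma:\ v(\sigma)-v(\sigma+\eta)>B\eta\text{ for some }\eta>0\}
$$

has measure at most $cH/B$. Let $\mathcal E$ be its intersection with $I$ for $B=cH/(\tau w\sigma_0)$, and apply Theorem 1 outside $\mathcal E$. ∎

### B.3 Proof of Theorem 5

Let $\pi=\pi^\star_{\sigma'}$ and $V=V^{\star,\sigma'}$, and define $U$ by (6). By Lemma 4, it suffices for (a) to bound $V(\rho)-U(\rho)$.

**Step 1: a recursion.** At each state $s$, apply Lemma 1 to the row $P^0_{s,\pi(s)}$ and the vector $U$, obtaining $Q_s$ and $\lambda_s$. Since $Q_s$ is feasible at level $\sigma'$, we have $V(s)\le r(s,\pi(s))+\gamma Q_sV$. At a trusted state, $\sigma_s-\sigma'=\sigma(2\zeta_s-z)_+$. Hence

$$
V(s)-U(s)\le\gamma Q_s(V-U)+E(s),\qquad E(s)=\begin{cases}\gamma\sigma\lambda_s(2\zeta_s-z)_+&\text{if }s\text{ is trusted},\\H&\text{otherwise.}\end{cases}
$$

The second case uses $r(s,\pi(s))+\gamma Q_sU\le H$.

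Let $d$ be the normalized discounted state occupancy of the chain with rows $Q_s$, so that $d=(1-\gamma)\rho+\gamma dQ$. Iterating the recursion gives

$$
V(\rho)-U(\rho)\le H\sum_sd(s)E(s).\tag{8}
$$

**Step 2: using concentrability.** The rows $Q_s$ extend to a kernel in $\mathcal U^{\sigma'}$. Write $d^{\mathsf b}_s=d^{\mathsf b}(s,\pi(s))$. Assumption 2 gives

$$
\sum_s\frac{d(s)}{d^{\mathsf b}_s}\le C\sum_s\max\{1,Sd(s)\}\le2SC .
$$

By Chernoff's inequality, except with probability $Se^{-\ell}$, every state with $Nd^{\mathsf b}_s\ge2n_\sigma$ has $N(s,\pi(s))\ge Nd^{\mathsf b}_s/2$. On this event, each untrusted state has $d^{\mathsf b}_s<2n_\sigma/N$, and each trusted state has $N(s,\pi(s))\ge Nd^{\mathsf b}_s/2$. Consequently,

$$
\sum_{s\text{ untrusted}}d(s)\le\frac{4SCn_\sigma}N\lesssim\Lambda^2Z,\qquad \sum_{s\text{ trusted}}d(s)\zeta_s^2\lesssim Z.\tag{9}
$$

The total failure probability is at most $(SA+2S)e^{-\ell}\le\delta/N$.

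**Step 3: bounding the total variance.** Since $\sigma_s\ge\sigma'$, (6) gives $0\le U(s)\le1+\gamma Q_sU$ at every state. Thus $(\gamma Q_sU)^2\ge U(s)^2-2H$, and

$$
\gamma\mathrm{Var}_{Q_s}(U)\le\gamma Q_sU^2-(\gamma Q_sU)^2\le\gamma Q_sU^2-U(s)^2+2H .
$$

Averaging over $d$ and using $\gamma dQ\le d$ yields

$$
\gamma\sum_sd(s)\mathrm{Var}_{Q_s}(U)\le2H.\tag{10}
$$

**Step 4: proof of (a).** We have $(2\zeta_s-z)_+\le\min\{\zeta_s^2/z,2\zeta_s\}$ and $\min\{\sigma,1\}\le2\bar\sigma$. By Lemma 1, every trusted state satisfies

$$
E(s)\lesssim\bar\sigma H\min\{\zeta_s^2/z,\zeta_s\}+\zeta_s\sqrt{\bar\sigma\gamma\mathrm{Var}_{Q_s}(U)}.
$$

Insert this into (8), and apply the Cauchy-Schwarz inequality together with (9) and (10). This proves (a).

**Step 5: proof of (b).** Let $z_0=\sqrt{wH\bar\sigma Z}$, so that the first term of the claimed bound equals $Hz_0/w$. If $z_0\ge w$ there is nothing to prove. Otherwise put $\eta=z_0\sigma_0$.

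The levels within $\eta$ of the right end of $I$ contribute at most $Hz_0/w$ to $\mathsf{Gap}_I$. At every other level, apply (a) with $\sigma'=\sigma+\eta$, for which $z\ge z_0/2$. Use (7), and treat the levels where (a) fails as in Appendix B.2. This gives

$$
\mathsf{Gap}_I\lesssim\frac{Hz_0}w+\frac{H^2\bar\sigma Z}{z_0}+\sqrt{H^3\bar\sigma Z}+H^2\Lambda^2Z+\frac HN .
$$

Each of the first three terms is at most $\sqrt{H^3\bar\sigma Z/w}$. The last is dominated by the fourth, because Assumption 2 forces $SC\ge1$. ∎

## C Analysis: lower bounds

### C.1 Construction of hard problem instances

**Perturbing a two-point row.** Let $q(x,\sigma)=\max\{q:\mathsf{kl}(q\|x)\le\sigma\}$, which is nondecreasing in both arguments. For $x\in[p,2p]$, the hypotheses on $p$ and $\sigma_0$ give

$$
\mathsf{kl}(\tfrac12\|x)\ge\tfrac12\log\tfrac1{8p}\ge\tfrac18\log\tfrac1p\ge2\sigma_0 .
$$

Hence $q(x,\sigma)\le1/2$ for $\sigma\in I$. For a real number $n\ge1/p$, set

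$$
\Delta=\tfrac14\sqrt{p/n}\le p,\qquad q_0=q(p,\sigma_0),\qquad D=q_0-p,\qquad q^-=q(p,\sigma),\qquad q^+=q(p+\Delta,\sigma).
$$

**Lemma 5.** *For every $\sigma\in I$,*

$$
q_0\le q^-\le q_0+wD,\qquad \frac{D^2}{q_0}\asymp\frac{\sigma_0}\Lambda,\qquad q^+-q^-\gtrsim D\sqrt{\frac\kappa n}.
$$

*Proof.* The first claim follows from the convexity of $\mathsf{kl}(\cdot\|p)$, which vanishes at $p$.

For $x<q\le1/2$ we have $\log\frac{q(1-x)}{x(1-q)}\le2\log\frac qx$. Bounding $\mathsf{kl}$ above by the symmetrized divergence and below by (3), we get

$$
\tfrac12D\log(q_0/p)\le\sigma_0\le2D\log(q_0/p).\tag{11}
$$

With $\xi=D/p$ and $y=\sigma_0/p$, this says $y\asymp\xi\log(1+\xi)$. If $\xi\le1$, then $\xi^2\asymp y$ and $\Lambda\asymp1$. If $\xi\ge1$, then $\xi\asymp y/\Lambda$. In both cases,

$$
\frac{D^2}p=p\xi^2\asymp\sigma_0^2\kappa,\qquad \frac{D^2}{q_0}=\frac{p\xi^2}{1+\xi}\asymp\frac{\sigma_0}\Lambda .
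$$

Finally, let $\psi(u)=(u-1)/\log u=\int_0^1u^\alpha\,d\alpha$. This function is increasing and satisfies $\psi(u/2)\ge\psi(u)/2$. For $x\in[p,2p]$ and $q=q(x,\sigma)\ge q_0$, implicit differentiation and (11) give

$$
\partial_xq=\frac{q-x}{x(1-x)\log\frac{q(1-x)}{x(1-q)}}\ge\frac{\psi(q/x)}2\ge\frac{\psi(q_0/p)}4\ge\frac{D^2}{8p\sigma_0}.
$$

Therefore $q^+-q^-\ge D^2/(32\sigma_0\sqrt{pn})\asymp D\sqrt{\kappa/n}$. ∎

**A counting gadget.** Fix integers $T\ge1$ and $0\le k<T$. The gadget has states $(t,j)$ with $0\le t<T$ and $0\le j\le k$, and starts at $(0,0)$. From $(t,j)$ the process either *fails* and moves to $(t+1,j+1)$, or moves to $(t+1,j)$.

All states $(t,k+1)$ are identified with one absorbing *bad* state. All states $(T,j)$ with $j\le k$ are identified with one absorbing *good* state. The reward is $1$ at the good state and $0$ elsewhere. Any unused states of the MDP are absorbing.

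Each gadget state $s$ has a hidden action $\theta_s\in\{1,2\}$. The nominal failure probability is $p$ for this action and $p+\Delta$ for all others, so Assumption 1 holds. We draw the $\theta_s$ independently and uniformly. Put

$$
G(q)=\mathbb P(\mathsf{Binomial}(T,q)\le k).
$$

Let $\Gamma(\mathbf q)$ be the probability of reaching the good state when the failure probability at each state $s$ is $\mathbf q_s$. It has two useful properties.

- It is affine in each coordinate, since no gadget state is visited twice.
- It is nonincreasing in each coordinate. Indeed, backward induction shows that the success probabilities from the individual states obey $\Gamma_{t,j}\ge\Gamma_{t+1,j+1}\ge\Gamma_{t,j+1}$.

By monotonicity, the adversary maximizes every failure probability. A policy $\pi$ thus has robust value $\gamma^TH\,\Gamma(\mathbf q^\pi)$ at $(0,0)$, where

$$
\mathbf q^\pi_s=q^-+(q^+-q^-)\big(1-\pi(\theta_s\,|\,s)\big).
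$$

Playing $\theta_s$ everywhere is optimal at every level, and has value $\gamma^THG(q^-)$.

**Lemma 6.** *Condition on the sample counts. Let $\mathcal B$ be the set of gadget states at which actions $1$ and $2$ each have at most $n$ samples. For every estimator and every $0\le h\le(q^+-q^-)/4$,*

$$
\mathbb E\,\Gamma(\mathbf q^{\widehat\pi})\le\Gamma\big((q^-+h\mathbf 1\{s\in\mathcal B\})_s\big).
$$

*Proof.* Given the data and the learner's randomness, the $\theta_s$ are independent. Let $e_s=\min_a\mathbb P(\theta_s\ne a\mid\text{data})$. The conditional mean of $\mathbf q_s^{\widehat\pi}$ is at least $q^-+(q^+-q^-)e_s$. The two properties of $\Gamma$ give

$$
\mathbb E[\Gamma(\mathbf q^{\widehat\pi})\mid\text{data}]\le\Gamma\big((q^-+(q^+-q^-)e_s)_s\big).
$$

Each $e_s$ depends only on the samples at $s$, so the $e_s$ are independent. Taking expectations therefore replaces $e_s$ by $\mathbb Ee_s$ on the right.

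For $s\in\mathcal B$, the laws of the samples under the two values of $\theta_s$ have KL divergence at most $2n\Delta^2/(p(1-p))\le1/4$. By Pinsker's inequality their total variation distance is at most $1/2$. The Bayes error $\mathbb Ee_s$ is then at least $1/4$. ∎

### C.2 Proof of Theorem 3

**Step 1: choosing the parameters.** Use one gadget, with $\rho$ concentrated on $(0,0)$, and set

$$
T=\lceil q_0/(wD)^2\rceil,\qquad k=\lfloor Tq_0\rfloor .
$$

Since $D\le q_0\le1/2$, we have $Tq_0\ge1$ and $2\le T\le2q_0/(wD)^2$. Lemma 5 gives $T\asymp\Lambda/(w^2\sigma_0)$. For large $c_1$ the hypotheses ensure $S\ge T^2+2$ and $H\ge T$, so the gadget fits and $\gamma^T\ge1/4$. None of these choices depends on $\sigma\in I$.

**Step 2: the slope of $G$.** We have $-G'(q)=T\phi(q)$, where $\phi(q)=\mathbb P(\mathsf{Binomial}(T-1,q)=k)$. The integer $k$ is a mode of $\mathsf{Binomial}(T-1,q_0)$, so Chebyshev's inequality gives $\phi(q_0)\gtrsim1/\sqrt{Tq_0}$.

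For $q_0\le q\le\min\{q_0+2wD,1/2\}$,

$$
(\log\phi)'(q)=\frac{k-(T-1)q}{q(1-q)}\ge-\frac{2(1+2TwD)}{q_0}.
$$

Over this interval $\log\phi$ falls by at most $4wD(1+2TwD)/q_0\le20$. Throughout the interval, therefore,

$$
-G'(q)\gtrsim\sqrt{T/q_0}\ge\frac1{wD}.\tag{12}
$$

**Step 3: finishing up.** Let $h=\min\{wD,(q^+-q^-)/4\}$. By Lemma 5 and $q^+\le1/2$, the interval $[q^-,q^-+h]$ lies in the range of (12). All gadget states belong to $\mathcal B$. By Lemmas 5 and 6, the expected suboptimality is at least

$$
\gamma^TH\big(G(q^-)-G(q^-+h)\big)\gtrsim\frac{Hh}{wD}\gtrsim H\min\Big\{1,\frac1w\sqrt{\frac\kappa n}\Big\}.\qquad∎
$$

### C.3 Proof of Theorem 6

**Step 1: the MDPs and the dataset.** Take $k=0$ and $T=\lceil1/q_0\rceil$, so that $G(q)=(1-q)^T$. By Lemma 5, $T\le2q_0/D^2\lesssim\Lambda/\sigma_0$. For large $c_1$ we thus have $T\le H$ and $m:=\lfloor(S-2)/T\rfloor\asymp S/T$.

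Use $m$ gadgets with independent hidden actions and shared good and bad states. Let $\rho$ be uniform on their starting states. Give actions $1$ and $2$ of each gadget state the mass $d^{\mathsf b}(s,a)=1/(CHm)$. This uses total mass $2T/(CH)\le1/2$. Split the remainder equally between action $1$ of the good state and action $1$ of the bad state.

Let $\pi^\star_\sigma$ play $\theta_s$ at gadget states and action $1$ elsewhere. Kernels in $\mathcal U^\sigma$ create no new transitions, so each gadget state has occupancy at most $1/(Hm)$. At the good and bad states the clipped ratio is at most $4/S\le C$. Hence Assumption 2 holds.

**Step 2: bounding the risk.** In Appendix C.1 take $n=4N/(CHm)\ge1/p$. By Markov's inequality, each gadget state belongs to $\mathcal B$ with probability at least $1/2$. Put $h=\min\{q_0,(q^+-q^-)/4\}$.

Suppose a gadget has $B$ of its $T$ states in $\mathcal B$. Lemma 6 and the weighted AM-GM inequality bound its expected success probability, given the counts, by

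$$
(1-q^-)^{T-B}(1-q^--h)^B\le\Big(1-\frac BT\Big)G(q^-)+\frac BT\,G(q^-+h).
$$

Since $\mathbb EB\ge T/2$, the expected suboptimality is at least $\frac12\gamma^TH\big(G(q^-)-G(q^-+h)\big)$.

On $[q^-,q^-+h]$ we have $q\le\min\{3q_0,1/2\}$, and so $-G'(q)=T(1-q)^{T-1}\ge e^{-6}T$. By Lemma 5, the expected suboptimality is at least a constant multiple of

$$
H\min\{1,TD\sqrt{\kappa/n}\}.
$$

Finally, $n\asymp NT/(SCH)$ and $TD^2\asymp\sigma_0/\Lambda$. Substituting these proves the theorem. ∎

### C.4 Proof of Theorem 4

**Step 1: a waiting state.** Consider a state with reward $0$ that moves to the good state with nominal probability $a$, and otherwise stays put. The adversary lowers $a$ to $b(a,\sigma)=\min\{b:\mathsf{kl}(b\|a)\le\sigma\}$. The robust value of the state is $R(b(a,\sigma))$, where

$$
R(b)=\frac{\gamma bH}{1-\gamma+\gamma b}.
$$

Put $\bar v=R(1/H)$, and let $a_\sigma>1/H$ solve $\mathsf{kl}(1/H\|a_\sigma)=\sigma$. As $H\to\infty$, $a_\sigma\to1-e^{-\sigma}$ uniformly on $[1,2]$. So $a_\sigma\in[0.62,0.88]$ for large $H$.

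The function $b$ is continuous, and it is strictly increasing in $a$ wherever it is positive. Therefore

$$
\iota:=\min_{\sigma\in[1,2]}R\big(b(a_\sigma+n^{-1/2},\sigma)\big)-\bar v>0 .
$$

When $a\in[0.6,0.9]$ and $b\in[1/(2H),1/H]$, implicit differentiation gives

$$
\partial_ab=\frac{a-b}{a(1-a)\log\frac{a(1-b)}{b(1-a)}}\ge\frac1{\log(18H)}.
$$

Also $R'\ge\gamma H^2/4$ on $[0,1/H]$. Combining these two bounds,

$$
\bar v-R\big(b(a_\sigma-n^{-1/2},\sigma)\big)\gtrsim\min\Big\{H,\frac{H^2}{\sqrt n\log H}\Big\}.\tag{13}
$$

**Step 2: the MDP.** Let $M=\lfloor\sqrt n\rfloor$. Take equally spaced points $0.6=a_1<\dots<a_M=0.9$, and numbers $\bar v+\iota>v_1>\dots>v_M>\bar v$. For each $i$ create three states:

- a waiting state $x_i$ with parameter $a_i$;
- an absorbing state $o_i$ with reward $v_i/H$;
- a state $y_i$ with reward $0$ that moves to $x_i$ or $o_i$ with probability $1/2$ each.

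There are $M$ actions. At the initial state the reward is $0$, and action $i$ leads to $y_i$. At every other state all actions are identical.

If both entries of a two-point row are at least $1/e$, its KL ball of radius $\sigma\ge1$ contains both point masses. The true robust value of initial action $i$ is thus

$$
\gamma^2\min\{v_i,R(b(a_i,\sigma))\}.
$$

Taking $i=M$ shows that $V^{\star,\sigma}(\rho)\ge\gamma^2\bar v$.

**Step 3: the choice made by DRVI.** Fix $\sigma\in[1,2]$, and pick $i$ with $a_\sigma-2n^{-1/2}\le a_i\le a_\sigma-n^{-1/2}$. Consider two events.

- The empirical frequency of moving to the good state from $(x_i,1)$ is at least $a_i+3n^{-1/2}$. By the Berry-Esseen theorem, this has probability bounded below by a positive universal constant for large $n$.
- All $M^2\le n$ empirical rows at the states $y_j$ have both entries at least $1/e$. By Hoeffding's inequality, this fails with probability at most $2ne^{-n/50}$.

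When both occur, the empirical robust value of $x_i$ is at least $\bar v+\iota$. The empirical value of initial action $i$ is then $\gamma^2v_i$, while that of any action $j>i$ is at most $\gamma^2v_j<\gamma^2v_i$.

So DRVI chooses an action $j\le i$, whose true robust value is at most $\gamma^2R(b(a_\sigma-n^{-1/2},\sigma))$. Inequality (13) completes the proof. ∎
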